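\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pif}{p^{o\_if}}

\begin{document}

\title{\bf Interspike intervals of a threshold 2 neuron with delayed excitatory
feedback: a proof by symmetry of Poisson gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spiking neuron with threshold 2 is driven by a Poisson stream. Its spikes
return to it as excitatory impulses through a line which holds one impulse at a
time. The delay $\Delta$ in the line is shorter than the time within which two
impulses are sure to trigger the neuron. For this system, Shchur and Vidybida
expressed the stationary probability density function (PDF) $p(t)$ of
interspike intervals (ISI) through the PDF $p^0(t)$ of the neuron without
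feedback. We give a short self-contained proof of their relation, under the same
assumptions. While an impulse travels along the line, the input stream cuts the
delay into exchangeable gaps, and the neuron joins these gaps in pairs. Therefore,
only the first gap, the first pair and the number of gaps have to be considered.
No transition function is calculated and no integral equation is solved. The
model-invariant initial segment of $p(t)$ and the relations between moments
follow, and two moment formulas of the original preprint are corrected.

\medskip\noindent
{\bf Keywords.} spiking neuron; delayed feedback; interspike interval
statistics; Poisson stochastic process; exchangeable spacings; regeneration
\end{abstract}

\section{Introduction}

Spike trains are commonly described as random point processes,
\cite{Gerstein1964}, and in some cortical areas they are much more regular than a
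Poisson process, \cite{Maimon2009}. Delayed feedback is one possible source of
regularity. The smallest system in which it can be studied is a neuron with a
synapse onto itself, and such neurons do occur, \cite{Bekkers1998}.

For the binding neuron with threshold 2, Poisson input and delayed excitatory
feedback, the probability density function (PDF) $p(t)$ of output interspike
intervals (ISI) was found in \cite{Vidybida2008,Vidybida2009}. Shchur and
Vidybida, \cite{Shchur2018}, extended this to a class of threshold 2 models which
includes the leaky integrate-and-fire neuron. Their main result,
\cite[Eq.~(18)]{Shchur2018}, gives $p(t)$ in terms of the PDF $p^0(t)$ for the
neuron without feedback.

The derivations known to us follow the plan of \cite{Vidybida2008}. The state of
the line at a spike is described by the time-to-live $s$ of its impulse. One
calculates the transition function for $s$, splits the stationary distribution
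$f(s)$ into regular and singular parts, and solves a Volterra integral equation
for the regular part. One then calculates the conditional ISI density $p(t|s)$
and averages it over $f(s)$. In \cite{Shchur2018}, the function $f(s)$ is taken
from \cite{Vidybida2018}, where the equation derived in \cite{Vidybida2015b} is
solved. A relation for instantaneous feedback is taken from
\cite{Vidybida2015a}. The later paper \cite{Shchur2022}, on inhibitory feedback
with renewal input, keeps this plan. There, $f(s)$ is written as a series of
convolutions, and convergence to it is proved by contraction under a smallness
condition on $p^0(t)$ and the delay.

The purpose of this paper is to obtain the relation of \cite{Shchur2018} without
calculating either $f(s)$ or $p(t|s)$. We cut the spike train at the spikes which
enter the line, and list all ISIs of one piece, see Eq.~(\ref{list}). They are
pairs of consecutive gaps between impulses, and possibly one unpaired gap followed
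by an independent waiting time. By symmetry, any pair may be replaced with the
first pair, and the unpaired gap with the first gap. This gives the ISI
distribution in one line, Eq.~(\ref{key}). Written out, that line is the required
relation, Eq.~(\ref{main}). As in \cite{Shchur2018}, we assume Poisson input,
threshold 2, a line holding one impulse, and a delay shorter than the time $T_2$
defined in Sec.~\ref{class}.

Both tools are classical. Cutting a process into independent cycles is the
regenerative method, \cite{Smith1955}, \cite[Ch.~VI]{Asmussen2003}. For the
symmetry of gaps see \cite{Pyke1965}. Our contribution is the observation that
together they replace the calculations described above. The short argument in
Sec.~\ref{one} is that of \cite{Vidybida2015a}, and is repeated for completeness.

Finally, we deduce the other analytical results of \cite{Shchur2018}, namely the
initial segment of $p(t)$, Sec.~\ref{inv}, and its moments, Sec.~\ref{mome}. Two
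of the moment formulas need a correction, which is given there.

\section{Methods}

\subsection{Class of neuronal models}\label{class}

We use the class of models of \cite{Shchur2018}. The input is a Poisson stream of
intensity $\lambda$. If the impulses received since the last spike came at the
moments $t_i$, then the voltage is
\[
V(t)=h\sum_i y(t-t_i),
\]
where $h>0$, the function $y$ is continuous and non-increasing, and $y(0)=1$.
When $V$ exceeds the threshold $V_0$, the neuron fires and returns to rest,
forgetting all the impulses received. Threshold 2 means that $h<V_0<2h$. Without
feedback, the ISI has a PDF $p^0(t)$ with finite moments $W_n^0$.

Put $T_2=\sup\{u\ge0:\ h+hy(u)>V_0\}$, which may be infinite. Since $y$ does not
increase, the neuron fires only on receiving an impulse. Apart from this and the
return to rest, the only property of the dynamics that we need is the following
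one.\footnote{Continuity of $y$ serves only to ensure $T_2>0$. The proof also
covers the binding neuron, for which $y$ is a step function and $T_2$ is the
memory duration.}
\begin{itemize}
\item Pairing rule: the first impulse received by a resting neuron does not
trigger it. The second one does, if it follows the first by less than $T_2$.
\end{itemize}

\subsection{Type of feedback}\label{feedback}

The feedback line is also that of \cite{Shchur2018}.
\begin{itemize}
\item A spike enters the line if and only if the line is empty.
\item After the delay $\Delta$ it leaves the line and acts on the neuron exactly as
an input impulse does. If this triggers the neuron, the new spike finds the line
empty and enters it, see \cite[Sec.~2.2]{Vidybida2008}.
\item The delay satisfies $0<\Delta<T_2$.
\end{itemize}
Just after spike number $k$, the neuron is at rest and the line holds an impulse
which is due after some time $s_k\in\,]0;\Delta]$, its time-to-live. We start at
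spike number 0, with $s_0$ independent of the subsequent input. The regime is
\emph{stationary} if all $s_k$ have the same distribution. Then all ISIs have the
same distribution as well, and $p(t)$ denotes its PDF. Atoms are written as
$\delta$-functions, and equalities between densities hold almost everywhere.

\subsection{Properties of the input stream}\label{poisson}

Two standard properties of the Poisson stream are used, see
\cite{Feller1971,Pyke1965,Asmussen2003}.
\begin{itemize}
\item Restart: after a stopping time, such as a spike or the arrival of an
impulse, the stream is again Poisson and is independent of the past.
\item Symmetry: let the $N$ input impulses in $]0;\Delta[$ cut this interval into
gaps of lengths $G_1,\dots,G_{N+1}$. Given $N$, the joint distribution of the
gaps is invariant under their permutations.
\end{itemize}
The second property holds because every arrangement of exactly $m$ impulses has
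the same density $\lambda^me^{-\lambda\Delta}$. Hence, given $N=m$, the gaps are
uniformly distributed on the simplex $G_1+\dots+G_{m+1}=\Delta$.

Below, $\ind\{A\}$ is the indicator of an event $A$, and $\E[Z;A]$ is the mean of
$Z\,\ind\{A\}$.

\section{Results}

\subsection{PDF: general relation}

\subsubsection{Waiting time after a single impulse}\label{one}

Let a resting neuron without feedback receive one impulse, and let $Y$ be the time
from that moment to the next spike. An ISI without feedback is then $X+Y$, where
$X$ is the exponential waiting time for the first impulse, independent of $Y$.
In particular, $Y$ is finite. It always equals one of the countably many input
arrival times, each of which has a density, so $Y$ has a density too. As in
\cite{Vidybida2015a}, where $Y$ is the ISI for instantaneous feedback, we denote
it by $\pif(t)$. It vanishes for $t<0$. Differentiating the convolution
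$p^0(t)=\lambda e^{-\lambda t}\int_0^t du\,e^{\lambda u}\pif(u)$ gives
\begin{equation}\label{pif}
\pif(t)=p^0(t)+\frac1\lambda\frac{d}{dt}p^0(t).
\end{equation}
Also, by the pairing rule,
\begin{equation}\label{short}
\pif(t)=\lambda e^{-\lambda t},\qquad p^0(t)=\lambda^2te^{-\lambda t},
\qquad 0<t<T_2.
\end{equation}

\subsubsection{ISIs of one cycle}\label{cycle}

Call a \emph{cycle} the period from a spike which enters the line to the next such
spike. Let a cycle begin at time 0. During $]0;\Delta]$ the neuron receives $N$
input impulses and then the impulse from the line. These $N+1$ impulses end the
gaps $G_1,\dots,G_{N+1}$. As $\Delta<T_2$, the neuron fires at exactly every second
of them.

If $N$ is odd, the impulse from the line triggers the neuron, and the cycle ends.
If $N$ is even, that impulse finds the neuron at rest and leaves the line empty.
The cycle then ends with the next spike, after a further time $Y$ which has the
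PDF (\ref{pif}) and is independent of $N$ and of the gaps. Thus, the ISIs of the
cycle are
\begin{equation}\label{list}
\begin{array}{ll}
G_1+G_2,\quad G_3+G_4,\quad\dots,\quad G_N+G_{N+1}, & N\text{ odd},\\[3pt]
G_1+G_2,\quad G_3+G_4,\quad\dots,\quad G_{N-1}+G_N,\quad G_{N+1}+Y,\qquad
 & N\text{ even}.
\end{array}
\end{equation}
There are $K=\lfloor N/2\rfloor+1$ of them, of which $\lceil N/2\rceil$ are pairs
of gaps.

Given $N$, by symmetry, every pair is distributed as $G_1+G_2$, and $G_{N+1}$ is
distributed as $G_1$. So, if $M(B)$ is the number of ISIs in the cycle with
duration in a Borel set $B$, then
\begin{equation}\label{count}
\E M(B)=\E\bigl[\lceil N/2\rceil;\ G_1+G_2\in B\bigr]
+\Prob(N\text{ even},\ G_1+Y\in B).
\end{equation}
The case $N=0$ contributes nothing to the first term.

\subsubsection{Stationary regime}\label{stat}

All cycles begin in the same state, so they are independent and identically
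distributed. Whatever $s_0$ is, the first cycle begins after finitely many ISIs,
as (\ref{list}) shows with $s_0$ in place of $\Delta$. Put $a=1/\E K$. By the
strong law of large numbers, the first $j$ cycles contain $j\,\E K+o(j)$ ISIs, of
which $j\,\E M(B)+o(j)$ fall in $B$. Both counts are non-decreasing, so an
incomplete cycle does not affect their limiting ratio. Hence, the fraction of the
first $n$ ISIs which fall in $B$ tends to $a\,\E M(B)$ almost surely. In a
stationary regime, the mean of this fraction is $\int_B dt\,p(t)$ for every $n$.
Bounded convergence and (\ref{count}) now give
\begin{equation}\label{key}
\boxed{\ \int_B dt\,p(t)=a\,\E\bigl[\lceil N/2\rceil;\ G_1+G_2\in B\bigr]
+a\,\Prob(N\text{ even},\ G_1+Y\in B).\ }
\end{equation}

A stationary regime exists by the usual cycle argument, \cite{Asmussen2003}. In a
cycle, $s_0=s_K=\Delta$, and therefore
\[
a\sum_{k\ge0}\Prob(k<K,\ s_k\in A)=a\sum_{k\ge0}\Prob(k<K,\ s_{k+1}\in A).
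\]
As a function of the set $A$, the left side is a probability distribution of the
time-to-live. The right side is what this distribution becomes after one ISI,
because the event $k<K$ is decided by the time of spike $k$. Starting from this
distribution thus gives a stationary regime.

\subsubsection{General relation for PDF $p(t)$}\label{general}

It remains to write (\ref{key}) out. Let $N_t$ be the number of input impulses in
$]t;\Delta[$, a Poisson variable with mean $\lambda(\Delta-t)$. Define
\begin{equation}\label{g}
g(t)=a\lambda\,\Prob(N_t\text{ odd})
=\frac{a\lambda}{2}\left(1-e^{-2\lambda(\Delta-t)}\right),\qquad 0\le t\le\Delta.
\end{equation}
Since $2\lfloor N_t/2\rfloor=N_t-\ind\{N_t\text{ odd}\}$, we have
\begin{equation}\label{floor}
a\,\E\lfloor N_t/2\rfloor
=\frac{a\lambda(\Delta-t)}{2}-\frac a4\left(1-e^{-2\lambda(\Delta-t)}\right)
=\int_t^\Delta ds\,g(s).
\end{equation}
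At $t=0$ the left side is $a(\E K-1)=1-a$, whence
\begin{equation}\label{a}
a=\frac{4}{3+2\lambda\Delta+e^{-2\lambda\Delta}}
=\frac{4e^{2\lambda\Delta}}{1+e^{2\lambda\Delta}(2\lambda\Delta+3)}.
\end{equation}

In the first term of (\ref{key}), the pair $G_1+G_2$ ends either at $\Delta$, when
$N=1$, or at the second input impulse. That impulse comes at $t<\Delta$ with
density $\lambda^2te^{-\lambda t}=p^0(t)$, and then
$\lceil N/2\rceil=1+\lfloor N_t/2\rfloor+\ind\{N_t\text{ odd}\}$. By (\ref{g}) and
(\ref{floor}), the first term has the density
\begin{equation}\label{p1}
a\lambda\Delta e^{-\lambda\Delta}\delta(t-\Delta)
+\ind\{t<\Delta\}\,p^0(t)\left(a+\int_t^\Delta ds\,g(s)+\frac{g(t)}{\lambda}\right).
\end{equation}

In the second term, the gap $G_1$ ends either at $\Delta$, when $N=0$, or at the
first input impulse. That impulse comes at $s<\Delta$ with density
$\lambda e^{-\lambda s}$, and then $N$ is even exactly when $N_s$ is odd. By
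(\ref{g}), the second term has the density
\begin{equation}\label{p2}
ae^{-\lambda\Delta}\pif(t-\Delta)+\int_0^\Delta ds\,e^{-\lambda s}g(s)\,\pif(t-s).
\end{equation}

Adding (\ref{p1}) and (\ref{p2}) completes the proof of the following statement.

\medskip\noindent
{\bf Theorem} (Shchur and Vidybida, \cite[Eq.~(18)]{Shchur2018}).
{\em Let a threshold 2 neuron of Sec.~\ref{class}, with Poisson input of any
intensity $\lambda>0$, have the feedback line of Sec.~\ref{feedback}, with
$0<\Delta<T_2$. In the stationary regime, its ISI distribution is
\begin{equation}\label{main}
\begin{split}
p(t)={}&a\lambda\Delta e^{-\lambda\Delta}\delta(t-\Delta)\\
&+\begin{cases}
\displaystyle
p^0(t)\Bigl(a+\int_t^\Delta ds\,g(s)\Bigr)+g(t)\lambda te^{-\lambda t}
+\int_0^t ds\,e^{-\lambda s}g(s)\,\pif(t-s), & t<\Delta,\\[10pt]
\displaystyle
ae^{-\lambda\Delta}\pif(t-\Delta)
+\int_0^\Delta ds\,e^{-\lambda s}g(s)\,\pif(t-s), & t>\Delta,
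\end{cases}
\end{split}
\end{equation}
where $\pif$, $g$ and $a$ are given by (\ref{pif}), (\ref{g}) and (\ref{a}).}

\subsection{Model-invariant initial segment of $p(t)$}\label{inv}

For $t<T_2$, Eq.~(\ref{short}) gives $e^{-\lambda s}\pif(t-s)=\lambda e^{-\lambda t}$
whenever $0\le s<t$. Further, $a+\int_0^\Delta ds\,g(s)=1$, and for $t<\Delta$
\begin{gather*}
\int_0^t ds\,g(s)=\frac a4\left(2\lambda t+e^{-2\lambda\Delta}
-e^{-2\lambda(\Delta-t)}\right),\\
a+\int_t^\Delta ds\,g(s)+\frac{g(t)}\lambda
=\frac a4\left(5+2\lambda(\Delta-t)-e^{-2\lambda(\Delta-t)}\right).
\end{gather*}
So, apart from the atom of mass $a\lambda\Delta e^{-\lambda\Delta}$ at $t=\Delta$,
\begin{equation}\label{init}
p(t)=\begin{cases}
\dfrac{a\lambda e^{-\lambda t}}{4}
\Bigl(e^{-2\lambda\Delta}\bigl(1-e^{2\lambda t}(1+\lambda t)\bigr)
+\lambda t(7+2\lambda\Delta)-2\lambda^2t^2\Bigr), & t<\Delta,\\[8pt]
\lambda e^{-\lambda t}, & \Delta<t<T_2.
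\end{cases}
\end{equation}
This is \cite[Eq.~(19)]{Shchur2018}. The function $y$ enters it only through $T_2$.

\subsection{Moments of PDF}\label{mome}

For the exponential variable $X$ of Sec.~\ref{one}, a constant $v$ and $k\ge1$,
integration by parts gives $\E(X+v)^k=v^k+\frac k\lambda\E(X+v)^{k-1}$. Putting
$v=Y$ and averaging, we get
\begin{equation}\label{Ymom}
\E Y^k=W_k^0-\frac k\lambda W_{k-1}^0,
\end{equation}
where for $k=0$ the right side is read as 1. Multiply (\ref{p1}) and (\ref{p2}) by
$t^n$ and integrate, expanding $t^n=(s+(t-s))^n$ in (\ref{p2}). The $n$th moment
of $p(t)$ is
\begin{equation}\label{moments}
\begin{split}
W_n={}&a\lambda\Delta^{n+1}e^{-\lambda\Delta}
+\int_0^\Delta dt\,t^n\left(g(t)\lambda te^{-\lambda t}+ap^0(t)
+p^0(t)\int_t^\Delta ds\,g(s)\right)\\
&+\sum_{k=0}^n\binom nk\left(W_k^0-\frac k\lambda W_{k-1}^0\right)
\left(ae^{-\lambda\Delta}\Delta^{n-k}
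+\int_0^\Delta ds\,g(s)e^{-\lambda s}s^{n-k}\right).
\end{split}
\end{equation}

The first two moments are easier to get from the cycle. Put $x=\lambda\Delta$. The
ISIs in (\ref{list}) add up to $\Delta+Y\,\ind\{N\text{ even}\}$, and $W_1$ is $a$
times the mean of this sum:
\begin{equation}\label{mean}
W_1=a\left(\Delta+\frac{1+e^{-2x}}{2}\Bigl(W_1^0-\frac1\lambda\Bigr)\right).
\end{equation}
By (\ref{a}), this is \cite[Eq.~(21)]{Shchur2018}.

For the second moment, let $\pi_m=e^{-x}x^m/m!$. Given $N=m$, the ratios
$G_1/\Delta$ and $(G_1+G_2)/\Delta$ have beta distributions with parameters $(1,m)$
and $(2,m-1)$, a zero second parameter meaning the constant 1. Hence,
\[
\lambda^n\E[G_1^n;N=m]=n!\,\pi_{m+n},\qquad
\lambda^n\E[(G_1+G_2)^n;N=m]=(n+1)!\,\pi_{m+n},
\]
with $m\ge1$ in the second formula. Summing over $m$ gives
\begin{gather*}
\lambda\E[G_1;N\text{ even}]=\tfrac12(1-e^{-2x}),\qquad
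\lambda^2\E[G_1^2;N\text{ even}]=(1-e^{-x})^2,\\
\lambda^2\E\bigl[\lceil N/2\rceil(G_1+G_2)^2\bigr]
=6\left(\E\lceil N/2\rceil-1+e^{-x}\right)
=3x-\tfrac92+6e^{-x}-\tfrac32e^{-2x}.
\end{gather*}
Together with (\ref{key}) and (\ref{Ymom}), this yields
\begin{equation}\label{w2}
W_2=\frac{2\left(1-4\lambda W_1^0+\lambda^2W_2^0+8e^{x}
+e^{2x}(\lambda^2W_2^0+6x-9)\right)}{\lambda^2\left(1+e^{2x}(2x+3)\right)}.
\end{equation}
As $\Delta\to0$, Eqs.~(\ref{mean}) and (\ref{w2}) turn into $W_1^0-1/\lambda$ and
$W_2^0-2W_1^0/\lambda$, the moments for instantaneous feedback found in
\cite{Vidybida2015a}.

Eqs.~(\ref{moments}) and (\ref{w2}) differ from Eqs.~(20) and (23) in the arXiv
text of \cite{Shchur2018}. Eq.~(20) there has $g(t)\lambda\Delta e^{-\lambda\Delta}$
in place of $g(t)\lambda te^{-\lambda t}$. This is a misprint, since it would give
$W_0>1$ for $\lambda\Delta\le1$. Eq.~(23) there adds terms of different physical
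dimensions, and should be replaced with (\ref{w2}). The main relation is not
affected.

\section{Conclusions and Discussion}

We have proved the relation of Shchur and Vidybida between $p(t)$ and $p^0(t)$
for their whole class of threshold 2 neurons with Poisson input and $\Delta<T_2$.
The proof consists of the list (\ref{list}), the symmetry of gaps and the law of
large numbers. The quantities $g$ and $a$, obtained earlier by solving and
normalizing an integral equation, appear here directly. The ratio $g/(a\lambda)$ is
the probability that a Poisson variable is odd, and $1/a$ is the mean number of
ISIs in a cycle. The $\delta$-function in $p(t)$ comes from the cycles with exactly
one input impulse during the delay.

Sec.~\ref{stat} also shows that, for any $\lambda$, any initial time-to-live and
any fixed set $B$, the fraction of ISIs falling in $B$ along a single spike train
converges almost surely to $\int_B dt\,p(t)$. This is the quantity measured in a
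Monte Carlo simulation.

The restrictions of \cite{Shchur2018} are still needed. Threshold 2 and
$\Delta<T_2$ make the neuron join the gaps in pairs. The Poisson input provides the
symmetry of gaps and the restart at the moment $\Delta$. We make no claim about
longer delays or other input streams.

\end{document}
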